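# A Short Proof of the Trust Region Reward Optimization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust Region Reward Optimization (TRRO) is a framework for inverse reinforcement learning in which the likelihood of expert behavior never decreases. It rests on a theorem of Chen et al.: the likelihood is at least a surrogate objective minus a constant times the largest change in reward. The original proof uses six lemmas to track how policies, state distributions and entropies respond to that change. We show that none of these estimates is needed. One telescoping sum and one comparison of two policies prove the theorem with the smaller constant $2/(1-\gamma)$, the best possible in terms of the discount factor $\gamma$. As a supplement, we show that the exact TRRO update leaves the reward unchanged, and that a squared penalty removes this obstruction.

## 1 Introduction

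Inverse reinforcement learning (IRL) looks for a reward under which observed behavior is likely. In its maximum likelihood form [10], the objective depends on the reward through the optimal policy, so every reward update also moves that policy. Chen et al. [2] handle this by freezing the policy and penalizing the size of the update. Their main theorem [2, Theorem 3] bounds the error caused by freezing the policy, and their monotonicity guarantee follows from it.

Their proof, the only one we know of, splits the error into a reward part and an entropy part. Bounding the parts separately takes estimates on six quantities: policy distances, state-marginal distances, log-policy differences, value functions, log-policies and entropy differences. The resulting constant grows with the number of actions, the size of the rewards and the fourth power of the horizon.

The **key observation** is that the two parts should stay together. *Under the old reward, the old policy is at least as good as the new one, entropy included.* Any advantage of the new policy must therefore come from the reward change itself. This is the familiar comparison between maximizers of two nearby objectives (see Sec. 5), and it can replace the entire sensitivity analysis.

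Our contributions are the following.

- We give a **short, self-contained proof** of the TRRO bound, under the original hypotheses and with constant $2/(1-\gamma)$. The whole argument consists of Proposition 1 and one display. (Sec. 3)
- We show that this constant is **sharp**, and that the linear penalty is too strong to let the exact update move. A squared penalty gives a valid bound that certifies strict progress. The main proof uses none of these additions. (Sec. 4)

TRRO was designed after Trust Region Policy Optimization (TRPO) [9]. The analysis of TRPO compares arbitrary policies, so it has to control how their state distributions drift apart. In TRRO each policy is optimal for its own reward, which makes that step unnecessary.

## 2 Preliminaries

We work in a Markov decision process (MDP) with measurable state space $\mathcal S$, finite action set $\mathcal A$, initial distribution $\eta$, transition kernel $P$ and discount factor $\gamma\in(0,1)$. All functions are measurable and all rewards are bounded. We write $(PV)(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}[V(s')]$. As in [2], the occupancy measure $\rho^\pi$ of a policy $\pi$ is unnormalized:

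$$
\mathbb E_{\rho^\pi}[f]:=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[f(s_t,a_t)],
\qquad\text{so that}\qquad
\big|\mathbb E_{\rho^\pi}[f]\big|\le\frac{\|f\|_\infty}{1-\gamma}.
\tag{1}
$$

### 2.1 Maximum Entropy RL

The entropy-regularized return of $\pi$ under a reward $r$ is

$$
J(\pi,r):=\mathbb E_{\rho^\pi}[\,r(s,a)-\log\pi(a|s)\,].
\tag{MaxEnt-RL}
$$

It is finite because the entropy at each state lies in $[0,\log|\mathcal A|]$. A parameterized reward $r_\theta$ determines an energy-based policy $\pi_\theta$ through the soft Bellman equation:

$$
Q_\theta=r_\theta+\gamma PV_\theta,\qquad
V_\theta(s)=\log\sum_a e^{Q_\theta(s,a)},\qquad
\pi_\theta(a|s)=e^{Q_\theta(s,a)-V_\theta(s)}.
\tag{2}
$$

Log-sum-exp is monotone and commutes with adding constants, so $V\mapsto\log\sum_a e^{r_\theta+\gamma PV}$ is a $\gamma$-contraction in the supremum norm. Thus Eq. (2) has exactly one bounded solution.

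### 2.2 Maximum Likelihood IRL

Given an expert policy $\pi_E$, the objective to be maximized is

$$
\ell(\theta):=\mathbb E_{\rho^{\pi_E}}[\log\pi_\theta(a|s)].
\tag{ML-IRL}
$$

We need two standard facts: $\pi_\theta$ is optimal, and the likelihood is a difference of returns. Both come from the same telescoping sum.

**Proposition 1** (cf. [6, Lemma 26] and [10, Lemma 1]). *For every $\theta$ and every policy $\pi$,*

$$
J(\pi,r_\theta)\le J(\pi_\theta,r_\theta)=\mathbb E_\eta[V_\theta],
\tag{3a}
$$

$$
\ell(\theta)=\mathbb E_{\rho^{\pi_E}}[r_\theta]-J(\pi_\theta,r_\theta).
\tag{3b}
$$

*Proof.* See Appendix A.1. ∎

## 3 The Trust Region Reward Optimization Bound

Fix parameters $\theta_{\rm old}$ and $\theta_{\rm new}$, and label their rewards, policies and value functions by "old" and "new". The surrogate of [2] is Eq. (3b) with the policy frozen, and the size of an update is measured in the supremum norm:

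$$
\ell_{\theta_{\rm old}}(\theta):=\mathbb E_{\rho^{\pi_E}}[r_\theta]-J(\pi_{\rm old},r_\theta),
\qquad
\epsilon_{\theta_{\rm old}}(\theta):=\|r_\theta-r_{\rm old}\|_\infty.
\tag{4}
$$

**Theorem 2.** *For every $C\ge 2/(1-\gamma)$,*

$$
\ell(\theta_{\rm new})\ge\ell_{\theta_{\rm old}}(\theta_{\rm new})-C\,\epsilon_{\theta_{\rm old}}(\theta_{\rm new}).
\tag{5}
$$

*In particular, if $|r_{\rm new}|\le R$, then Eq. (5) holds with the constant of [2, Theorem 3],*

$$
C=\frac{2|\mathcal A|}{(1-\gamma)^2}+\frac{(5-\gamma)|\mathcal A|R+(\gamma-\gamma^2+2)|\mathcal A|\log|\mathcal A|}{(1-\gamma)^4}.
\tag{6}
$$

*Proof.* Put $\delta=r_{\rm new}-r_{\rm old}$. By the definition of $J$, every policy satisfies $J(\pi,r_{\rm new})=J(\pi,r_{\rm old})+\mathbb E_{\rho^\pi}[\delta]$. Subtracting Eq. (3b) from the surrogate gives

$$
\begin{aligned}
\ell_{\theta_{\rm old}}(\theta_{\rm new})-\ell(\theta_{\rm new})
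&=J(\pi_{\rm new},r_{\rm new})-J(\pi_{\rm old},r_{\rm new})\\
&=\underbrace{J(\pi_{\rm new},r_{\rm old})-J(\pi_{\rm old},r_{\rm old})}_{\le\,0\ \text{ by Eq. (3a)}}
+\underbrace{\mathbb E_{\rho^{\pi_{\rm new}}}[\delta]-\mathbb E_{\rho^{\pi_{\rm old}}}[\delta]}_{\le\,2\|\delta\|_\infty/(1-\gamma)\ \text{ by Eq. (1)}}.
\end{aligned}
$$

This proves Eq. (5). In Eq. (6), the first term exceeds $2/(1-\gamma)$ and the second is nonnegative. ∎

Our boundedness convention adds no hypothesis to those of [2]: if $|r_{\rm new}|\le R$ and the reward change is finite, then $r_{\rm old}$ is bounded too. For the CartPole values used there ($|\mathcal A|=2$, $R=1$, $\gamma=0.9$), the constant drops from about $111{,}374$ to $20$.

The exact TRRO update is

$$
\theta_{i+1}\in\arg\max_\theta\ \big\{\ell_{\theta_i}(\theta)-C\epsilon_{\theta_i}(\theta)\big\},
\tag{TRRO}
$$

and Theorem 2 recovers its monotonicity guarantee [2, Corollary 4].

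**Corollary 3.** *If $C\ge2/(1-\gamma)$, then $\ell(\theta_i)$ is nondecreasing along any sequence satisfying (TRRO).*

*Proof.* Theorem 2, comparison with the candidate $\theta=\theta_i$, and Eq. (3b) give, in turn,

$$
\ell(\theta_{i+1})\ge\ell_{\theta_i}(\theta_{i+1})-C\epsilon_{\theta_i}(\theta_{i+1})\ge\ell_{\theta_i}(\theta_i)=\ell(\theta_i).\qquad∎
$$

## 4 Linear and Squared Penalties

We next ask whether the constant can be lowered further, and how much progress the bound certifies.

**Proposition 4.** *Fix $\gamma\in(0,1)$.*

*(a) For each $C<2/(1-\gamma)$, Eq. (5) fails for some pair of rewards on an MDP with three states and two actions.*

*(b) For each $C\ge2/(1-\gamma)$ and in every MDP, $\theta_i$ is a global maximizer in (TRRO). If $C>2/(1-\gamma)$, then every maximizer has the same reward function as $\theta_i$.*

*Proof.* See Appendix A.2. ∎

A footnote in [2] allows that the penalized surrogate may have a local maximum at the current parameter. By part (b), that point is always a global maximum. With the constant in Eq. (6), the likelihoods in Corollary 3 are therefore all equal. The cause is that the surrogate gain and the penalty are both of first order in the reward change. A second-order penalty avoids this.

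**Theorem 5.** *In the setting of Sec. 3,*

$$
\ell(\theta_{\rm new})\ge\ell_{\theta_{\rm old}}(\theta_{\rm new})-\frac{\epsilon_{\theta_{\rm old}}(\theta_{\rm new})^2}{2(1-\gamma)^2}.
\tag{7}
$$

*No smaller coefficient depending only on $\gamma$ is valid.*

*Proof.* See Appendix A.3. ∎

For example, let $r_\theta=\theta^\top\phi$ with $\|\phi(s,a)\|_2\le B$ for some $B>0$, and put $g=\mathbb E_{\rho^{\pi_E}}[\phi]-\mathbb E_{\rho^{\pi_{\rm old}}}[\phi]$. Then Eq. (7) gives

$$
\ell(\theta_{\rm old}+u)-\ell(\theta_{\rm old})\ge g^\top u-\frac{B^2\|u\|_2^2}{2(1-\gamma)^2}.
$$

The step $u=(1-\gamma)^2g/B^2$ gains at least $(1-\gamma)^2\|g\|_2^2/(2B^2)$. This is positive unless the learner already matches the expert's feature expectations.

## 5 Related Work

**Monotone IRL.** The surrogate, the bound with the constant in Eq. (6), and the update (TRRO) are due to Chen et al. [2], who build on the likelihood formulation of Zeng et al. [10]. Diwan et al. [3] address a related problem: obtaining monotone improvement from local policy updates, without solving an RL problem at each iteration.

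**Regret under a perturbed reward.** The principle behind Theorem 2 is folklore. If two objectives differ by at most $b$ everywhere, then a maximizer of one is $2b$-optimal for the other. Gleave et al. [4, Appendix A.5] prove regret bounds of this kind in terms of reward distances for unregularized MDPs. We claim no novelty for the principle or for Proposition 1. Our contribution is to apply the principle to the whole regularized return, which removes all six lemmas from the proof in [2].

**Second-order bounds.** Schlaginhaufen and Kamgarpour [8] bound regularized suboptimality by a squared Euclidean reward distance, under a state-coverage assumption. Eq. (7) can also be derived from Pinsker's inequality and the occupancy-measure inequality of Moulin and Neu [7, Lemma A.1], who make essentially that calculation for policy updates. Our proof instead applies Jensen's inequality to the Bellman equation for a difference of soft values, a form of which appears in Adamczyk et al. [1].

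## 6 Conclusion

The error of the TRRO surrogate is the regret of the old policy under the new reward. Optimality under the old reward bounds this regret by $2\|r_{\rm new}-r_{\rm old}\|_\infty/(1-\gamma)$, with no estimate of how far the policy moves.

**Limitations.** Like the theorem of [2], our results assume exact policy optimization and exact expectations. Sharpness refers to constants that depend only on $\gamma$, and a particular MDP or reward class may admit smaller ones. Proposition 4(b) does not apply to PIRO, the practical algorithm of [2], which uses a sampled penalty with an adaptive coefficient.

**Future work.** It would be useful to have a version of Eq. (7) whose penalty can be estimated from rollouts with finite-sample guarantees.

## References

[1] J. Adamczyk, A. Arriojas, S. Tiomkin and R. V. Kulkarni. Utilizing prior solutions for reward shaping and composition in entropy-regularized reinforcement learning. *AAAI*, 2023.

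[2] Y. Chen, M. Zou, J. Zhang, Y. Zhang, J. Yang, G. Gendron, L. Zhang, J. Liu and M. J. Witbrock. Trust region reward optimization and proximal inverse reward optimization algorithm. *NeurIPS*, 2025. arXiv:2509.23135.

[3] A. Diwan, D. Tateo, C. E. Mower, H. Bou Ammar, J. Peters and O. Arenz. Trust region inverse reinforcement learning: Explicit dual ascent using local policy updates. *ICML*, 2026. arXiv:2605.11020.

[4] A. Gleave, M. Dennis, S. Legg, S. Russell and J. Leike. Quantifying differences in reward functions. *ICLR*, 2021. arXiv:2006.13900.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[6] J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020. arXiv:2005.06392.

[7] A. Moulin and G. Neu. Optimistic planning by regularized dynamic programming. *ICML*, 2023. arXiv:2302.14004.

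[8] A. Schlaginhaufen and M. Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. *NeurIPS*, 2024. arXiv:2406.01793.

[9] J. Schulman, S. Levine, P. Abbeel, M. Jordan and P. Moritz. Trust region policy optimization. *ICML*, 2015.

[10] S. Zeng, C. Li, A. Garcia and M. Hong. Maximum-likelihood inverse reinforcement learning with finite-time guarantees. *NeurIPS*, 2022.

## Appendix A Proofs

### A.1 Proof of Proposition 1

By Eq. (2), $r_\theta-\log\pi_\theta=V_\theta-\gamma PV_\theta$. Since $V_\theta$ is bounded, the discounted sum telescopes under any policy $\pi$:

$$
\mathbb E_{\rho^\pi}[r_\theta-\log\pi_\theta]
=\sum_{t\ge0}\mathbb E_\pi\big[\gamma^tV_\theta(s_t)-\gamma^{t+1}V_\theta(s_{t+1})\big]
=\mathbb E_\eta[V_\theta].
\tag{8}
$$

Taking $\pi=\pi_\theta$ gives the equality in Eq. (3a). Taking $\pi=\pi_E$ then gives Eq. (3b). For general $\pi$, subtracting Eq. (8) from the definition of $J$ gives

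$$
J(\pi,r_\theta)-\mathbb E_\eta[V_\theta]=\mathbb E_{\rho^\pi}\big[\log(\pi_\theta/\pi)\big]\le0.
$$

The inequality holds state by state: summing over actions with $\pi(a|s)>0$, the bound $\log x\le x-1$ yields $\sum_a\pi\log(\pi_\theta/\pi)\le\sum_a(\pi_\theta-\pi)\le0$. ∎

### A.2 Proof of Proposition 4

**Part (a).** Take states $\{0,+,-\}$, actions $\{+,-\}$ and initial state $0$. At state $0$, action $\pm$ leads to state $\pm$. The states $+$ and $-$ are absorbing. For $p\in(0,1)$, set

$$
r_{\rm old}(0,+)=\log p,\qquad r_{\rm old}(0,-)=\log(1-p),\qquad r_{\rm old}(\pm,\cdot)=-\log2.
$$

Then $V_{\rm old}=0$ solves Eq. (2), and $\pi_{\rm old}(+|0)=p$.

For $\epsilon>0$, obtain $r_{\rm new}$ by adding $\epsilon$ at $(0,+)$ and $(+,\cdot)$ and subtracting $\epsilon$ at $(0,-)$ and $(-,\cdot)$. Put $x=\epsilon/(1-\gamma)$. Since $\epsilon+\gamma x=x$, Eq. (2) is solved by

$$
V_{\rm new}(\pm)=\pm x,\qquad V_{\rm new}(0)=\log\big(pe^x+(1-p)e^{-x}\big).
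$$

The old policy has return $0$ under $r_{\rm old}$. Under $r_{\rm new}$ it gains $x$ with probability $p$ and loses $x$ otherwise, so $J(\pi_{\rm old},r_{\rm new})=(2p-1)x$. By Proposition 1, for any expert,

$$
\ell_{\theta_{\rm old}}(\theta_{\rm new})-\ell(\theta_{\rm new})
=\log\big(pe^x+(1-p)e^{-x}\big)-(2p-1)x.
\tag{9}
$$

The right side is at least $2(1-p)\epsilon/(1-\gamma)+\log p$. Given $C<2/(1-\gamma)$, choose $p$ so that $2(1-p)/(1-\gamma)>C$. Then Eq. (5) fails for all large $\epsilon$.

**Part (b).** Put $\delta=r_\theta-r_{\theta_i}$. By Eqs. (4) and (1),

$$
\ell_{\theta_i}(\theta)-C\epsilon_{\theta_i}(\theta)-\ell_{\theta_i}(\theta_i)
=\mathbb E_{\rho^{\pi_E}}[\delta]-\mathbb E_{\rho^{\pi_{\theta_i}}}[\delta]-C\|\delta\|_\infty
\le\Big(\frac2{1-\gamma}-C\Big)\|\delta\|_\infty.
$$

The left side is zero at $\theta=\theta_i$. The right side is nonpositive, and it is negative when $C>2/(1-\gamma)$ and $\delta\ne0$. ∎

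### A.3 Proof of Theorem 5

Let $W=V_{\rm new}-V_{\rm old}$ and $X=(r_{\rm new}-r_{\rm old})/(1-\gamma)$. Let $d=(1-\gamma)\rho^{\pi_{\rm old}}$, which is a probability measure. Proposition 1 gives

$$
\ell_{\theta_{\rm old}}(\theta_{\rm new})-\ell(\theta_{\rm new})=\mathbb E_\eta[W]-\mathbb E_d[X].
\tag{10}
$$

By Eq. (2), $\pi_{\rm new}\,e^{W}=\pi_{\rm old}\,e^{(1-\gamma)X+\gamma PW}$. Summing over actions and using convexity of the exponential, we get

$$
e^{W(s)}\le\sum_a\pi_{\rm old}(a|s)\Big[(1-\gamma)e^{X(s,a)}+\gamma(Pe^W)(s,a)\Big].
$$

Along a trajectory of $\pi_{\rm old}$, this implies

$$
\mathbb E\big[e^{W(s_t)}\big]-\gamma\,\mathbb E\big[e^{W(s_{t+1})}\big]\le(1-\gamma)\,\mathbb E\big[e^{X(s_t,a_t)}\big].
$$

Multiply by $\gamma^t$ and sum over $t$. Since $W$ is bounded, the left side telescopes and $\mathbb E_\eta[e^W]\le\mathbb E_d[e^X]$. Jensen's inequality then gives $\mathbb E_\eta[W]\le\log\mathbb E_d[e^X]$.

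Hoeffding's lemma [5] states that $\log\mathbb E[e^Y]-\mathbb E[Y]\le x^2/2$ for any random variable with $|Y|\le x$. Applying it to $X$ under $d$, with $x=\epsilon_{\theta_{\rm old}}(\theta_{\rm new})/(1-\gamma)$, bounds Eq. (10) by $x^2/2$. This is Eq. (7).

For sharpness, take $p=1/2$ in Eq. (9). The gap is then $\log\cosh x$, whose ratio to $x^2/2$ tends to $1$ as $x\to0$. ∎
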